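# On the approximability of the minimum height decision tree problem with delayed tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown object, one of $n$ candidates, must be identified before a deadline, which is given in unary. Each test has its own cost and its own delay, and tests may run concurrently. We show that the minimum worst-case cost can be approximated within $O(\log n)$ in quasi-polynomial time, without violating the deadline. This ratio is optimal unless NP has quasi-polynomial time algorithms. In polynomial time we obtain $O(\log^2 n)$ for arbitrary delays and $O(\log n)$ for equal delays. The expected cost behaves differently. It admits an $O(\log n\log(1/p_{\min}))$-approximation, where $p_{\min}$ is the least probability of an object. However, with costs and probabilities given in binary, it is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ for every $\varepsilon>0$.

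*Keywords:* Approximation algorithms; Decision trees; Limited adaptivity; Semidefinite programming

## 1. Introduction

Let $O$ be a set of $n\ge2$ objects and let $T$ be a set of $m$ tests, each of which maps $O$ to $\{\text{true},\text{false}\}$. A test *separates* two objects if it takes different values on them. In the minimum height decision tree problem (DTP), tests are performed one after another until an unknown object is identified, and the number of tests in the worst case is to be minimized.

We study the problem that arises when results take time to arrive. Each test $t$ has a positive integer cost $c_t$ and a positive integer delay $d_t$, and there is a deadline $D$, written in unary. At each time $\sigma=0,\dots,D-1$, a *strategy* reads the results that have arrived and starts any set of tests. If $t$ is started at time $\sigma$, its cost is paid and its result arrives at time $\sigma+d_t$. A strategy is *valid* if the results available at time $D$ always determine the object. We assume that the tests of delay at most $D$ separate all pairs, so that a valid strategy exists. We seek a valid strategy of minimum worst-case cost, or of minimum expected cost under a given distribution $p$ whose least probability is $p_{\min}>0$.

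For example, take four objects and three tests of unit cost, which are true on $\{o_1,o_2\}$, $\{o_1\}$ and $\{o_3\}$ and have delays $1$, $2$ and $2$. If $D=3$, the first result tells us which other test to start, and the cost is $2$. If $D=2$, all three tests must be paid for. In general, with unit costs and delays, $D=n$ gives DTP, $D=1$ gives the minimum test set problem, and the values in between ask for the best identification procedure with $D$ rounds.

The NP-hardness of optimal decision trees goes back to Hyafil and Rivest [12]. Greedy algorithms have ratio $O(\log n)$ for DTP [2] and for minimum test set [5]. Laber and Nogueira [13] reduced set cover to DTP, so that a ratio of $o(\log n)$ is NP-hard to achieve (see [8] for set cover). Without a deadline, the expected cost can also be approximated within $O(\log n)$, whatever the costs and probabilities [11]. Precedence constraints between tests are studied in [17]. The closest work on time limits is that of Agarwal, Assadi and Khanna [1] and of Ghuge, Gupta and Nagarajan [9]. They allow $r$ rounds, each of which may be stopped early, and compare the expected cost with that of the best *sequential* strategy. For decision trees, the ratio in [9] contains a factor $n^{1/r}$. The sequential optimum cannot serve as our benchmark: binary search needs $\lceil\log n\rceil$ tests sequentially and $n-1$ tests when $D=1$. We compare with the best strategy that meets the same deadline, and we know of no published guarantee of this kind for general delays.

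We show that, for the worst-case cost, the lower bound of [13] remains tight in the presence of delays, provided that quasi-polynomial time is allowed (Theorem 1). For equal delays, and thus for any prescribed number of rounds, we reach the ratio $O(\log n)$ in polynomial time (Theorem 2). For arbitrary delays, we obtain in polynomial time the ratio $O(\log^2n)$ for the worst-case cost and $O(\log n\log(1/p_{\min}))$ for the expected cost (Theorem 3). In contrast with [11], no polylogarithmic ratio in $n$ alone is possible for the expected cost unless $\mathrm P=\mathrm{NP}$ (Theorem 4). All our algorithms are deterministic and meet the deadline exactly. We leave open whether the worst-case ratio $O(\log n)$ can be reached in polynomial time for unequal delays.

## 2. Rounding fractional strategies

Logarithms are in base 2. An *action* is a pair $e=(t,\sigma)$ with $0\le\sigma\le D-d_t$. It starts at $s(e)=\sigma$, finishes at $f(e)=\sigma+d_t$, costs $c_e=c_t$ and has result $e(a)=t(a)$ on the object $a$. Let $E$ be the set of actions, linearly ordered so that $f$ is nondecreasing. The *history* at time $\sigma$ consists of the started actions that have finished by then, with their results.

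A strategy is described by the sets $X_a$ of actions that it starts in its run on $a$. The runs on two objects coincide until a result separates them, which gives the following.

**Fact 1.** *If $e\in X_a$ and no action of $X_a$ that finishes by time $s(e)$ separates $a$ from $b$, then $e\in X_b$. The strategy is valid if and only if, for all $a\ne b$, some action of $X_a$ separates $a$ from $b$.*

Each of our algorithms receives a guess $B$. It either fails or returns a valid strategy of cost at most $\alpha B$, and it never fails when $B\ge2\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge1$, trying $B=1,2,4,\dots$ gives the ratio $4\alpha$. For the worst-case cost, we first delete the tests that cost more than $B$.

A *rate rule* gives each action $e$ a number $r_e\ge0$ that depends only on the history at time $s(e)$. Given $\lambda>0$ and *thresholds* $\xi_e\in[0,1)$, it defines the strategy that starts $e$ exactly when $\xi_e<\lambda r_e$. We write $r_e(o)$ for the rate in the run on $o$, and $R(o)=\sum_ec_er_e(o)$. By induction on time, the history at time $\sigma$ depends only on $o$ and on the thresholds of the actions that finish by $\sigma$. Hence $r_e(o)$ is determined by the thresholds of the actions that precede $e$.

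A *monitor* consists of an object $o$ and a rule that marks some actions. Whether $e$ is marked may depend only on the thresholds of the actions that precede $e$. For an initial segment of $E$, let $H$ be the number of its marked actions that are started in the run on $o$. Let $U$ be the sum of $r_e(o)$ over its marked actions that are not started.

Put $\Lambda=\lceil\ln(3n^2)\rceil$. The next lemma uses pessimistic estimators [16].

**Lemma 1.** *Given a rate rule and at most $n^2$ monitors, one can choose the thresholds so that*
$$U\le 2(H+\Lambda)/\lambda$$
*for every monitor and every initial segment. In addition, one can obtain either of the following guarantees.*

*(a) If $c_e\le B$ for all $e$, then the cost on each object $o$ is at most $2\lambda R(o)+\Lambda B$.*

*(b) If $\sum_op(o)R(o)\le B$ for all choices of thresholds, then the expected cost is at most $3\lambda B$.*

*This takes polynomial time and polynomially many evaluations of the rules.*

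**Proof.** We fix the thresholds in the order of $E$. Let $H$ and $U$ refer to the segment fixed so far. Let $C'(o)$ be the cost of the actions of this segment started on $o$, and let $R'(o)$ be the contribution of the segment to $R(o)$. Define
$$\Phi=\Psi+\sum_{\text{monitors}}2^{-H}\exp(\lambda U/2),$$
where, in cases (a) and (b) respectively,
$$\Psi=\sum_o\exp\frac{C'(o)-2\lambda R'(o)}{B},\qquad 
\Psi=\frac{n^2}{\lambda B}\Big(\lambda B+\sum_op(o)\big(C'(o)-\lambda R'(o)\big)\Big).$$
The quantity $\Psi$ and the terms of the monitors are always nonnegative, and initially $\Phi\le2n^2$.

Suppose that the next threshold $\xi_e$ is drawn uniformly. Then $e$ is started on $o$ with probability $q=\min\{1,\lambda r_e(o)\}$. The term of a monitor that marks $e$ is halved if $q=1$. Otherwise it is multiplied, in expectation, by
$$q/2+(1-q)\exp(q/2)\le q/2+\frac{1-q}{1-q/2}\le1 .$$
In case (a), put $x=c_e/B\le1$. Since $1+q(\exp(x)-1)\le\exp(2qx)$, the expectation of $\Psi$ does not increase. In case (b) the same follows from $q\le\lambda r_e(o)$.

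Thus some value of $\xi_e$ does not increase $\Phi$. It suffices to try $0$ and those numbers $\lambda r_e(o)$ that are less than $1$. Evaluating $\Phi$ within $1/(2|E|)$ and taking the best candidate keeps $\Phi\le 2n^2+1\le3n^2$ throughout. All the claimed bounds follow by bounding a single term by $3n^2$. $\square$

We next use the halving algorithm [14]. As in [4], we describe its behaviour by the positions of its mistakes.

A *script* is a set $S\subseteq E$ with $|S|\le\log n$. It determines an answer $z_S(e)$ for every action, as follows. Start with $Y=O$ and scan $E$ in order. The *guess* for $e$ is the majority value of $e$ on $Y$, with ties resolved as true. If $e\notin S$, then $z_S(e)$ is the guess. If $e\in S$, then $z_S(e)$ is the opposite value, and we delete from $Y$ the objects that disagree with it.

A *fractional strategy of budget $B$* assigns to every script $S$ rates $r_e(S)\ge0$, where $r_e(S)$ depends only on $\{g\in S:f(g)\le s(e)\}$. Writing
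$$\mathrm{err}_S(a)=\sum_{e:\,z_S(e)\ne e(a)}r_e(S),$$
we require for every script that

- (F1) $\mathrm{err}_S(a)+\mathrm{err}_S(b)\ge1$ for all $a\ne b$;
- (F2) $\sum_ec_er_e(S)\le B$ if $\mathrm{err}_S(a)<1/2$ for some object $a$.

**Lemma 2.** *Suppose that $c_e\le B$ for all $e$. A fractional strategy of budget $B$ can be converted into a valid strategy of worst-case cost $O(B\log n)$, in polynomial time and with polynomially many evaluations of its rates.*

**Proof.** During the run on $o$ we carry out the scan above as results arrive. We put $e$ into $S$ when $e$ was started and its result differs from the guess. The object $o$ stays in $Y$, and each element of $S$ removes at least half of $Y$. So $S$ is a script. We give $e$ the rate $r_e(S)$, which is determined by the history at time $s(e)$.

For each $o$, take the monitor that marks $e$ when the guess for $e$ in the run on $o$ differs from $e(o)$. On the whole of $E$ it has $H=|S|\le\log n$ and $U=\mathrm{err}_S(o)$. Apply Lemma 1(a) with $\lambda=5(\lceil\log n\rceil+\Lambda)$. Then every object $o$ has $\mathrm{err}_S(o)<1/2$ for the script $S$ of its own run.

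Two objects that are never separated would have the same script, contradicting (F1). Hence the strategy is valid. By (F2), its cost is at most $(2\lambda+\Lambda)B$. $\square$

## 3. The logarithmic ratio

**Theorem 1.** *For arbitrary delays, the minimum worst-case cost can be approximated within $O(\log n)$ in time $I^{O(\log n)}$, where $I$ is the input size.*

**Proof.** We apply the following steps.

*Step 1:* Create a nonnegative variable for each action $e$ and each script contained in $\{g:f(g)\le s(e)\}$. These variables represent the rates.

*Step 2:* Solve the linear program that imposes (F1) and $\sum_ec_er_e(S)\le B$ for every script $S$.

*Step 3:* Apply Lemma 2 to the solution.

There are at most $(mD+1)^{\log n}$ scripts, which gives the running time. It remains to show that the program is feasible when $B\ge\mathrm{OPT}$.

Given $S$, simulate an optimal strategy, answering each started action $e$ with $z_S(e)$. As soon as no object agrees with all the answers received, start nothing more. Let $r_e(S)$ be $1$ if $e$ is started and $0$ otherwise. This value depends only on the part of $S$ that finishes by $s(e)$.

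At the last time an action is started, some object $a$ agrees with all the answers received. So the started actions belong to $X_a$ and cost at most $B$. If $\mathrm{err}_S(a)=0$, the simulation is the run on $a$, and validity gives $\mathrm{err}_S(b)\ge1$ for every $b\neq a$. Since the errors are integers, (F1) holds. $\square$

DTP is a special case of our problem, and the reduction of [13] takes polynomial time. Hence the ratio in Theorem 1 is optimal up to a constant factor, unless NP has quasi-polynomial time algorithms.

Now suppose that all delays equal $d$. An action that starts in $[jd,(j+1)d)$ depends only on actions started before $jd$. We may therefore move every start back to a multiple of $d$, and assume that $d=1$.

We replace the linear program by a semidefinite program of polynomial size. The use of one Gram matrix per time step is borrowed from quantum query complexity [3]. The variables are numbers $y_{a,e}\ge0$, symmetric matrices $K_0,\dots,K_D$, and matrices $M_{j,b}$ for $0\le j<D$ and $b\in O$. All matrices are indexed by $O\times O$. We require that $K_0$ be the all-ones matrix, that $K_D$ be the identity, and that every $K_j$ have unit diagonal. For all $j,o,a,b$ we also require
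$$\frac1B\sum_ec_ey_{a,e}\le 1,\qquad \begin{pmatrix}K_j&M_{j,b}\\M_{j,b}^{\top}&K_{j+1}\end{pmatrix}\succeq0,\tag{1}$$
$$M_{j,b}(o,a)\ge K_j(o,a)-\sum_{e:\ s(e)=j,\ e(a)\ne e(b)}y_{o,e}.\tag{2}$$

**Lemma 3.** *If $B\ge\mathrm{OPT}$, this program has a solution with entries in $\{0,1\}$.*

**Proof.** Take an optimal strategy, and let $y_{a,e}$ indicate whether $e\in X_a$. Let $\pi_j(a)$ be the history at time $j$ in the run on $a$. Let $\pi_j(o)+b$ be the history obtained from $\pi_j(o)$ by adding the actions started on $o$ at time $j$, with the results that they have on $b$.

Let $K_j(o,a)$ indicate whether $\pi_j(o)=\pi_j(a)$, and let $M_{j,b}(o,a)$ indicate whether $\pi_j(o)+b=\pi_{j+1}(a)$. Assign orthonormal vectors to the histories. The block matrix in (1) is then the Gram matrix of the vectors of the histories $\pi_j(o)+b$ and $\pi_{j+1}(a)$.

If $\pi_j(o)=\pi_j(a)$ and no action started on $o$ at time $j$ separates $a$ from $b$, then $M_{j,b}(o,a)=1$. This proves (2). The other constraints are immediate. $\square$

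**Theorem 2.** *If all delays are equal, the minimum worst-case cost can be approximated within $O(\log n)$ in polynomial time.*

**Proof.** By Lemmas 2 and 3, it suffices to turn a solution of the program into a fractional strategy of budget $32B$ whose rates are computable in polynomial time. We first assume exact arithmetic.

Put $h_j(a)=\frac1{8B}\sum_{e:s(e)=j}c_ey_{a,e}$. Then $h_D=0$ and $\sum_jh_j(a)\le1/8$. Given a script $S$, we construct distributions $\mu_0,\dots,\mu_D$ on $O$. The first is concentrated on an object that minimizes $h_0$. For $j=0,\dots,D-1$ we do the following.

*Step 1:* For each action with $s(e)=j$, set $r_e=8\sum_o\mu_j(o)y_{o,e}$.

*Step 2:* Let $\epsilon_j(a)$ be the sum of these rates over the actions with $z_S(e)\ne e(a)$. Choose an object $b$ that minimizes $\epsilon_j$.

*Step 3:* Let $\mu_{j+1}$ minimize, over all distributions $\nu$, the convex function
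$$Q(\nu)=\mu_j^\top K_j\mu_j-2\mu_j^\top M_{j,b}\,\nu+\nu^\top K_{j+1}\nu+\langle h_{j+1},\nu\rangle .$$

Ties are broken by a fixed rule. The rates at time $j$ use only answers that finish by time $j$, as required.

Let $\mathbf 1_a$ be the distribution concentrated on $a$, and put $\delta_j(a)=(\mu_j-\mathbf 1_a)^\top K_j(\mu_j-\mathbf 1_a)$. If $e$ separates $a$ from $b$, then $z_S(e)$ disagrees with one of them. The actions of time $j$ that separate them therefore have total rate at most $\epsilon_j(a)+\epsilon_j(b)\le2\epsilon_j(a)$. By (2),
$$Q(\mathbf 1_a)\le\delta_j(a)+\epsilon_j(a)/2+h_{j+1}(a).$$
On the other hand,
$$Q(\mathbf 1_a)=Q(\mu_{j+1})+\langle\nabla Q(\mu_{j+1}),\mathbf 1_a-\mu_{j+1}\rangle+\delta_{j+1}(a).$$
The middle term is nonnegative by optimality, and $Q(\mu_{j+1})\ge\langle h_{j+1},\mu_{j+1}\rangle$ by the semidefinite constraint in (1). Hence
$$\delta_{j+1}(a)+\langle h_{j+1},\mu_{j+1}\rangle\le\delta_j(a)+\epsilon_j(a)/2+h_{j+1}(a).$$
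We sum over $j$, using $\delta_0(a)=0$ and $\langle h_0,\mu_0\rangle\le h_0(a)$. For every object $a$ this gives, with $1/8$ to spare,
$$\|\mu_D-\mathbf 1_a\|^2+\frac1{64B}\sum_ec_er_e\le\frac{\mathrm{err}_S(a)}2+\frac14.\tag{3}$$
For $a\ne a'$ we have $\|\mu_D-\mathbf 1_a\|^2+\|\mu_D-\mathbf 1_{a'}\|^2\ge1$, so (3) implies (F1). If $\mathrm{err}_S(a)<1/2$, then (3) gives $\sum_ec_er_e\le32B$, which is (F2).

The spare $1/8$ absorbs numerical errors. Keep the prescribed entries fixed, and relax the linear inequalities and the eigenvalue bounds by $\eta$. The relaxed region contains a ball of radius $\eta/\mathrm{poly}(I)$ around the solution of Lemma 3, so the ellipsoid method [10] finds a rational point in it. Replace negative values $y_{a,e}$ by zero and add $\eta$ to the diagonal of each $K_j$, which makes the blocks semidefinite. In Step 3, take a distribution of fixed polynomial bit length that satisfies the optimality condition within $\eta$. The total error in (3) is $O(\eta mD^2)$, which is below $1/8$ for an inverse polynomial $\eta$. $\square$

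## 4. A polynomial time algorithm for arbitrary delays

We treat both objectives together. For the expected cost, put $k=0$. For the worst-case cost, put $k=\lceil\log n\rceil$ and let $p$ be uniform. Let $\Gamma=\lceil\ln(2^k/p_{\min})\rceil$.

Let $P$ be the polytope of vectors $y\in[0,2]^{O\times E}$ that satisfy the budget. For the worst-case cost this means $\sum_ec_ey_{a,e}\le B$ for every $a$. For the expected cost it means $\sum_ap(a)\sum_ec_ey_{a,e}\le B$. Following the round-or-cut method [6], we either round a given $y\in P$ or separate it from all valid strategies.

The rate rule combines posterior sampling [18] with multiplicative weights [15]. Let $V_\sigma$ be the set of objects that agree with the history at time $\sigma$, and let $g_\sigma(a)=\sum_{e:s(e)\le\sigma}c_ey_{a,e}$. For $0\le\sigma<D$, put
$$w_\sigma(a)=p(a)\big(1+g_\sigma(a)/B\big)^{-k}\quad\text{if }a\in V_\sigma,$$
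and $w_\sigma(a)=0$ otherwise. Let $W_\sigma=\sum_aw_\sigma(a)$ and $\mu_\sigma=w_\sigma/W_\sigma$. The rates are
$$r_e=\sum_a\mu_{s(e)}(a)\,y_{a,e}.$$

**Lemma 4.** *For all thresholds, every run satisfies $\sum_a\max_{\sigma<D}\mu_\sigma(a)\le\Gamma+1$. For the worst-case cost, $R(o)\le3B$ for every $o$. For the expected cost, $\sum_op(o)R(o)\le B$.*

**Proof.** Put $w_{-1}=p$ and $w_D=0$. The weights are nonincreasing in time. The true object always has weight at least $2^{-k}p_{\min}$ before time $D$, so $\ln(1/W_{D-1})\le\Gamma$. For every $\sigma<D$,
$$\mu_\sigma(a)=\sum_{\rho=\sigma}^{D-1}\frac{w_\rho(a)-w_{\rho+1}(a)}{W_\sigma}\le\sum_{\rho=0}^{D-1}\frac{w_\rho(a)-w_{\rho+1}(a)}{W_\rho}.$$
The sum of the right-hand side over $a$ is $\sum_\rho(1-W_{\rho+1}/W_\rho)\le1+\ln(W_0/W_{D-1})$. This proves the first claim.

For the worst-case cost we have $g_\sigma(a)\le B$. Jensen's inequality gives
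$$\ln\frac{W_{\sigma-1}}{W_\sigma}\ge\sum_{a\in V_\sigma}\mu_\sigma(a)\ln\frac{w_{\sigma-1}(a)}{w_\sigma(a)}\ge\frac k{2B}\sum_a\mu_\sigma(a)\big(g_\sigma(a)-g_{\sigma-1}(a)\big).$$
Summing over $\sigma<D$ yields $R(o)\le(2B/k)\ln(2^kn)\le3B$.

For the expected cost, the sets $V_\sigma$ of the different runs partition $O$, and $\mu_\sigma$ is $p$ conditioned on $V_\sigma$. Hence $\sum_op(o)r_e(o)=\sum_ap(a)y_{a,e}$ for every $e$. $\square$

For each ordered pair $o\ne a$, take the monitor on $o$ that marks the actions separating $o$ from $a$. Choose the thresholds by Lemma 1, with $\lambda=8\Lambda(\Gamma+2)$. By Lemma 4, the resulting strategy has cost $O(\lambda B)$. It need not be valid.

The *incidence vector* $x$ of a strategy has $x_{a,e}=1$ if $e\in X_a$, and $x_{a,e}=0$ otherwise.

**Lemma 5.** *If the resulting strategy is not valid, one can compute in polynomial time a linear form $F$ with nonnegative coefficients such that $F(y)\le1/4$, while $F(x)>1/4$ for the incidence vector $x$ of every valid strategy.*

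**Proof.** Fix an object $o$ whose run ends with another object $o'$ in $V_D$. The sets $V_\sigma$ and the distributions $\mu_\sigma$ now refer to this run. Let $\mu_D$ be concentrated on $o'$. Put $\beta(a)=\max_{\sigma\le D}\mu_\sigma(a)$, and let $\tau(a)$ be the last time $\sigma\le D$ with $a\in V_\sigma$. Define
$$\bar x_e=\sum_b\mu_{s(e)}(b)\,x_{b,e},\qquad F(x)=\sum_{a\ne o}\beta(a)\sum_{\substack{e:\ f(e)\le\tau(a)\\ e(a)\ne e(o)}}\bar x_e .$$

For $x=y$ we have $\bar x_e=r_e(o)$. No action in the inner sum was started, because $a\in V_{\tau(a)}$. By Lemma 1 with $H=0$, each inner sum is at most $2\Lambda/\lambda$. By Lemma 4, $\sum_a\beta(a)\le\Gamma+2$. Thus $F(y)\le1/4$.

Now let $x$ be the incidence vector of a valid strategy $(X_a)$. Let $Z_\sigma$ be the set of objects separated from $o$ by an action of $X_o$ that finishes by time $\sigma$. By Fact 1,
$$\bar x_e\ge1-\mu_{s(e)}(Z_{s(e)})\qquad\text{for }e\in X_o.$$
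Validity gives $\mu_D(Z_D)=1$. Let $\sigma$ be the first time at which $\mu_\sigma(Z_\sigma)>1/2$.

Consider $a\in Z_\sigma$ with $\mu_\sigma(a)>0$. Then $\tau(a)\ge\sigma$, and some $e\in X_o$ with $f(e)\le\sigma$ separates $a$ from $o$. Since $s(e)<\sigma$, we have $\bar x_e\ge1/2$. Therefore $F(x)\ge\mu_\sigma(Z_\sigma)/2>1/4$. $\square$

**Theorem 3.** *For arbitrary delays, one can approximate in polynomial time the minimum worst-case cost within $O(\log^2n)$, and the minimum expected cost within $O(\log n\log(1/p_{\min}))$.*

**Proof.** Run the central-cut ellipsoid method [10], starting with a ball that contains $P$. Treat each centre $y$ as follows.

*Step 1:* If $y\notin P$, cut with a violated constraint of $P$ and go to the next centre.

*Step 2:* Round $y$ as above. If the strategy is valid, return it.

*Step 3:* Otherwise, keep the half-space $\{x:F(x)\ge F(y)\}$ given by Lemma 5.

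Suppose that $B\ge2\,\mathrm{OPT}$, so that $B\ge\mathrm{OPT}+1$. Let $x^*$ be the incidence vector of an optimal strategy, and let $\eta=1/\sum_ec_e$. The cube $x^*+[0,\eta]^{O\times E}$ lies in $P$. It survives every cut, because the forms $F$ have nonnegative coefficients.

After polynomially many cuts, the ellipsoid would have smaller volume than this cube. So Step 2 returns a strategy before then; if it does not, we declare failure for this $B$. The returned strategy costs $O(\Lambda\Gamma B)$, which gives both ratios. $\square$

## 5. The hardness of the expected cost

A monotone circuit consists of input gates and of AND and OR gates with two predecessors. Let $\mathrm{OPT}_{C}$ be the least number of true inputs in a satisfying assignment. Dinur and Safra [7] proved that, for every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}_C$ within $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the size of the circuit.

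Our reduction makes the tests that leave a gate affordable only after the objects that represent its inputs have been excluded.

Number the gates, including the inputs, as $1,\dots,N$ in topological order, with $N$ the output. Each gate has one or two *requirements*:

- an input gate has the requirement $\{0\}$;
- an OR gate with predecessors $i,j$ has the requirement $\{i,j\}$;
- an AND gate with predecessors $i,j$ has the requirements $\{i\}$ and $\{j\}$.

We also give the index $N+1$ the requirement $\{N\}$.

For each requirement $Q$ of an index $k$, create an object $(k,Q)$ of *level* $k$. Add one object of level $0$ and one further object $\ast$ of level $N+1$. Thus $N\le n\le2N+3$. Let $G=2n^3$, and give each object of level $k$ the weight $G^{-k}$. The total weight is at most $2$. The deadline is $D=N+1$.

Every test is true on exactly one object, and no test is true on $\ast$.

- Each object of level $k\le N$ has a *slow test*, with delay $k+1$ and cost $1/n$.
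- Each object $(k,Q)$ has, for each $j\in Q$, a test of *type $j$* with delay $k-j$. Its cost is $1$ if $j=0$, and $nG^j$ otherwise.

The *weighted cost* of a strategy is the sum, over all objects, of the weight of the object times the cost of its run. Let $\mathrm{OPT}_{T}$ be its minimum over valid strategies. Normalizing the weights and multiplying the costs by $n$ gives an equivalent instance of the expected cost problem, of polynomial size.

**Lemma 6.** $\mathrm{OPT}_C\le\mathrm{OPT}_T\le5\,\mathrm{OPT}_C$.

**Proof.** Take a satisfying assignment with $q\ge1$ true inputs. At time $0$, start all slow tests and the type $0$ tests of the true inputs. At time $j\ge1$, if gate $j$ is true and no true result has arrived, start all tests of type $j$.

Suppose that gate $j$ is true. On an object of level less than $j$, the slow test returns true by time $j$. On an object $(j,Q)$, either $j$ is a true input or $Q$ contains a true gate, and again a true result arrives by time $j$. So tests of type $j$ are paid for only by objects of level greater than $j$, whose total weight is at most $nG^{-j-1}$.

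There are at most $2n$ tests of positive type. Together they contribute at most $2n\cdot n^2/G=1$. The tests started at time $0$ contribute at most $2(q+1)$. Since gate $N$ is true, every object other than $\ast$ produces a true result by time $D$. The strategy is therefore valid, and its weighted cost is at most $2q+3\le5q$.

Conversely, take a valid strategy of weighted cost $C$. If $C\ge n$, setting all inputs to true shows that $\mathrm{OPT}_C\le C$. Suppose that $C<n$. Set an input to true when its type $0$ test is started at time $0$. The object of level $0$ pays for these tests, so at most $C$ inputs are true.

We claim, by induction on $j\ge1$, that gate $j$ is true whenever $X_\ast$ contains a test of type $j$ started at a time $\sigma\le j$. Let $Q$ be a requirement of gate $j$. If the object $(j,Q)$ were not separated from $\ast$ by time $\sigma$, it would pay for that test by Fact 1. This would contribute $n>C$ to the weighted cost. Hence $X_\ast$ contains a test of $(j,Q)$ that finishes by time $j$.

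This test cannot be the slow one, whose delay is $j+1$. So it has some type $i\in Q$ and was started by time $i$. If $i=0$, then $j$ is a true input. Otherwise gate $i$ is true by induction. As this holds for every requirement of gate $j$, the claim follows.

Finally, $X_\ast$ must separate $\ast$ from $(N+1,\{N\})$. The only test that does so has type $N$ and must be started by time $N$. Thus the output gate is true, and $\mathrm{OPT}_C\le C$. $\square$

**Theorem 4.** *For every $\varepsilon>0$, when costs and probabilities are given in binary, it is NP-hard to approximate the minimum expected cost within $2^{(\log n)^{1-\varepsilon}}$. This holds even if every test is true on only one object.*

**Proof.** We may assume that $\varepsilon<1$. By Lemma 6 and its proof, such an algorithm would approximate $\mathrm{OPT}_C$ within $5\cdot2^{(\log(2N+3))^{1-\varepsilon}}$. For large $N$ this is less than $2^{(\log N)^{1-\varepsilon/2}}$, and the theorem follows from [7]. $\square$

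## References

[1] A. Agarwal, S. Assadi, S. Khanna, Stochastic submodular cover with limited adaptivity, in: Proc. SODA, 2019; arXiv:1810.13351.

[2] E.M. Arkin, H. Meijer, J.S.B. Mitchell, D. Rappaport, S. Skiena, Decision trees for geometric models, Internat. J. Comput. Geom. Appl. 8 (1998) 343–364.

[3] H. Barnum, M. Saks, M. Szegedy, Quantum query complexity and semi-definite programming, in: Proc. CCC, 2003.

[4] S. Ben-David, D. Pál, S. Shalev-Shwartz, Agnostic online learning, in: Proc. COLT, 2009.

[5] P. Berman, B. DasGupta, M.-Y. Kao, Tight approximability results for test set problems in bioinformatics, J. Comput. System Sci. 71 (2005) 145–162.

[6] R.D. Carr, L. Fleischer, V.J. Leung, C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: Proc. SODA, 2000.

[7] I. Dinur, S. Safra, On the hardness of approximating label-cover, Inform. Process. Lett. 89 (2004) 247–254.

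[8] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. STOC, 2014, pp. 624–633.

[9] R. Ghuge, A. Gupta, V. Nagarajan, The power of adaptivity for stochastic submodular cover, in: Proc. ICML, 2021; arXiv:2106.16115.

[10] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[11] A. Gupta, V. Nagarajan, R. Ravi, Approximation algorithms for optimal decision trees and adaptive TSP problems, Math. Oper. Res. 42 (2017) 876–896.

[12] L. Hyafil, R.L. Rivest, Constructing optimal binary decision trees is NP-complete, Inform. Process. Lett. 5 (1976) 15–17.

[13] E.S. Laber, L.T. Nogueira, On the hardness of the minimum height decision tree problem, Discrete Appl. Math. 144 (2004) 209–212.

[14] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

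[15] N. Littlestone, M.K. Warmuth, The weighted majority algorithm, Inform. and Comput. 108 (1994) 212–261.

[16] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988) 130–143.

[17] M. Szyfelbein, D. Dereniowski, Precedence-constrained decision trees and coverings, arXiv:2602.21312, 2026.

[18] W.R. Thompson, On the likelihood that one unknown probability exceeds another in view of the evidence of two samples, Biometrika 25 (1933) 285–294.
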